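# Gibbsian Polar Slice Sampling for Heavy-Tailed Regression Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbsian polar slice sampling (GPSS; Schär et al., 2023) is a gradient-free Markov chain method that was suggested for posteriors with Cauchy priors. The tails of such posteriors can concentrate near lower-dimensional subspaces, a situation that the existing theory of GPSS does not cover. We consider strictly positive densities that are products of functions of linear forms, with regularly varying or light tails and possibly with mild poles, such as those of the horseshoe prior. For these we prove that the implemented version of GPSS has an $L^2$ spectral gap if and only if the target has a finite moment of some positive order. If all heavy tails are comparable to powers, every proper target in the class qualifies. For centered i.i.d. Student-$t$ coordinates in dimension $d\ge3$ we determine the order of the gap, which is $d^{-3}$ in the Cauchy case. For the same targets, hit-and-run, random walk Metropolis and elliptical slice sampling have no gap.

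## 1 Introduction

Bayesian regression often relies on heavy-tailed priors or error distributions, and the resulting posteriors are known only up to normalization. We work in the black-box setting. The distribution of interest is
$$\nu(A)=\frac{\int_A\varrho(x)\,dx}{\int_{\mathbb R^d}\varrho(x)\,dx},\qquad A\in\mathcal B(\mathbb R^d),$$
and a sampler may only evaluate $\varrho$. We measure the quality of a $\nu$-invariant Markov kernel $P$ by its *spectral gap*
$$\operatorname{gap}(P):=1-\|P\|_{L^2_0(\nu)\to L^2_0(\nu)},$$
where $L^2_0(\nu)$ consists of the centered square-integrable functions. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\nu)$.

Schär et al. (2023) introduced GPSS as an implementable substitute for the polar slice sampler of Roberts and Rosenthal (2002). It alternates between moves along great circles and moves along rays from the origin. They named posteriors with Cauchy priors, possibly on only some variables, as a promising application, and they asked for qualitative and quantitative guarantees of geometric convergence. Rudolf and Schär (2026) recently gave such guarantees for rotationally invariant targets. They studied heavy-tailed logistic regression numerically.

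The difficulty with regression posteriors is already visible for independent Cauchy coordinates, $\varrho(x)=\prod_i(1+x_i^2)^{-1}$. The tail mass sits in tubes of bounded width around the coordinate axes. A long step in a random direction leaves the tube, and short steps only diffuse along it. A radial step follows the tube, but on an axis the conditional density of the radius behaves like $r^{d-3}$, which is not integrable. Thus there is no drift toward the origin that holds on every ray.

We show that the two moves of GPSS nevertheless succeed together. The radius update contracts all coordinates, and the direction update restores those that have become too small. This gives a spectral gap without any knowledge of the subspaces that carry the tails. Our main result, Theorem 3.1, is an exact criterion for a class that includes logistic, probit, Poisson and Student-$t$ regression with flat, Student-$t$ or horseshoe priors and fixed scale parameters. It needs no symmetry, unimodality or tuning.

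Section 2 describes the sampler and the targets, and Section 3 states the results. Section 4 treats other transition mechanisms, and Section 5 reviews related work. Examples and a discussion follow in Sections 6 and 7. All proofs are in the appendices.

## 2 The Sampler and the Targets

Throughout, $d\ge2$ and $\varrho:\mathbb R^d\to(0,\infty]$ is continuous and integrable. Set $\varrho^{(1)}(x):=|x|^{d-1}\varrho(x)$. The state space is $\{x\ne0:\varrho(x)<\infty\}$.

### The Concrete Algorithm

*Shrinkage* (Neal, 2003) starts from an interval, called the bracket, that contains the current point. It draws a uniform point from the bracket and returns it if it lies in the slice. Otherwise it discards the part of the bracket beyond that point, as seen from the current point, and repeats.

We study the third variant of Schär et al. (2023), which is the one used in practice. Its parameter $w>0$ is arbitrary in all our results. A transition from $x=r\theta$, $|\theta|=1$, has three steps.

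1. **Threshold.** Draw $t$ uniformly from $(0,\varrho^{(1)}(x))$. The *slice* is $\{\varrho^{(1)}>t\}$.
2. **Direction.** Draw a uniform unit vector $\eta\perp\theta$. Cut the circle $\omega\mapsto r(\theta\cos\omega+\eta\sin\omega)$ at a uniform point, and run shrinkage on the resulting interval.
3. **Radius.** On the ray through the new point, place a grid of spacing $w$ with a uniform offset. Step out in both directions to the first grid point outside the slice, stopping at the origin if necessary. Run shrinkage on this bracket.

We denote the transition kernel by $Q$.

### Regression Densities

A continuous function $h:\mathbb R\to(0,\infty)$ is *admissible* if each of its tails $u\mapsto h(\pm u)$, $u\to\infty$, is of one of two types:

- *regularly varying*, with any real index;
- *light*, meaning eventually non-increasing with $h(\pm2u)/h(\pm u)\to0$.

A *pole factor* is a finite, possibly empty, product $g(x)=\prod_i g_i(\delta_i(x))$. Here $\delta_i$ is the distance to an affine hyperplane, and $g_i:(0,\infty)\to[1,\infty)$ is continuous and non-increasing, with $g_i(0):=g_i(0+)$. We require, for some $\beta_i\ge 0$,
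$$g_i(u)\le C(v/u)^{\beta_i}g_i(v),\qquad 0<u\le v. \tag{1}$$
We also require that either $\sum_i\beta_i<1$, or all $\beta_i<1$ and the normals of the hyperplanes are linearly independent. Logarithmic poles satisfy (1) for every $\beta_i>0$, so they may lie on arbitrary hyperplanes.

A *regression density* is a function
$$\varrho(x)=g(x)\prod_{j=1}^m h_j(a_j\cdot x) \tag{2}$$
with a pole factor $g$, admissible $h_j$ and nonzero $a_j\in\mathbb R^d$.

## 3 Validation – Main Results

**Theorem 3.1.** *Let $\varrho$ be an integrable regression density.*

*(a) We have $\operatorname{gap}(Q)>0$ if and only if $\int|x|^q\varrho(x)\,dx<\infty$ for some $q>0$.*

*(b) If every tail of every $h_j$ is light or lies within constant factors of a power, then $\operatorname{gap}(Q)>0$.*

*(c) Suppose the moment condition in (a) holds, and let $\ell:\mathbb R^d\to(0,\infty)$ be bounded, continuous and quasi-concave. Then GPSS for $\ell\varrho$ has a positive spectral gap.*

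By Lemma A.2, $Q(x,\cdot)\ll\nu$ for every state $x$. A positive gap therefore gives convergence in total variation from every state, so the chain is irreducible and aperiodic. Such a chain with an $L^2$ spectral gap is geometrically ergodic (Kontoyiannis and Meyn, 2012): the convergence is geometric for $\nu$-almost every initial state.

Sufficiency comes from the following criterion, which does not involve the product structure. Let $B(y,s)$ denote the closed ball with center $y$ and radius $s$.

**Theorem 3.2.** *Let $\varrho=g\varrho_0$ be integrable, where $g$ is a pole factor and $\varrho_0:\mathbb R^d\to(0,\infty)$ is continuous. Assume:*

*(C1) For every $b>0$ there is $c_b>0$ such that $\varrho_0(\lambda x+(1-\lambda)z)\ge c_b\,\varrho_0(x)$ for all $x\in\mathbb R^d$, $\lambda\in[\frac12,1]$ and $|z|\le b$.*

*(C2) There are $\gamma,C,R>0$ such that $\int_{B(sy,s)}\varrho_0\le Cs^{-\gamma}\varrho_0(y)$ for all $|y|\ge R$ and $s\ge2$.*

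*Then $\operatorname{gap}(Q)>0$.*

Condition (C2) says that a distant unit ball loses mass when it is dilated away from the origin. Because it averages over the ball, it tolerates rays along which $\varrho^{(1)}$ grows.

The next result is a quantitative counterpart for smooth targets. Let $D:=x\cdot\nabla$ be the generator of dilations.

**Theorem 3.3.** *Let $d\ge3$ and $\varrho=e^{-U}$ with $U\in C^\infty(\mathbb R^d)$. Assume that, for constants $\Lambda_1>0$ and $\Lambda_2\ge1$,*
$$|\nabla U|^2\le\Lambda_1,\qquad\nabla^2U\succeq-\Lambda_1I,\qquad|D^2U|\le\Lambda_2,\qquad|\nabla DU|^2\le\Lambda_1\Lambda_2.$$
*Assume also that, for some $K_1,K_2>0$,*
$$\operatorname{Var}_\nu\phi\le K_1\|\nabla\phi\|^2+K_2\|D\phi\|^2,\qquad\phi\in C_c^\infty(\mathbb R^d). \tag{3}$$
*Then $\operatorname{gap}(Q)\ge c/(1+K_1\Lambda_1+K_2\Lambda_2)$ with a universal constant $c>0$.*

The expression $|\nabla\phi|^2+(D\phi)^2$ is the squared gradient in the hyperboloid model of hyperbolic space. In that geometry, a tube of Euclidean length $R$ around an axis has length of order $\log R$.

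We apply Theorem 3.3 to independent Student-$t$ coordinates,
$$\varrho(x)=\prod_{i=1}^d\big(1+(x_i-\mu_i)^2\big)^{-(1+\alpha)/2},\qquad\alpha>0,\ \mu\in\mathbb R^d. \tag{4}$$
The typical size of $|x-\mu|^2$ is
$$\kappa:=\begin{cases}d^{2/\alpha},&\alpha<2,\\ d\log d,&\alpha=2,\\ d,&\alpha>2.\end{cases}$$

**Theorem 3.4.** *Let $d\ge3$ and let $\varrho$ be given by (4). With constants depending only on $\alpha$,*
$$\operatorname{gap}(Q)\ge\frac{c_\alpha}{d\,(\kappa+|\mu|^2)},\qquad\text{and}\qquad\operatorname{gap}(Q)\le\frac{C_\alpha}{d\,\kappa}\quad\text{if }\mu=0.$$

GPSS commutes with rotations, so the same bounds hold when the coordinates in (4) refer to any orthonormal basis.

## 4 Alternative Transition Mechanisms

The two slice samplers against which Schär et al. (2023) tested GPSS fail on the targets (4).

**Proposition 4.1.** *Let $d\ge3$ and let $\varrho$ be given by (4) with $\mu=0$. The following kernels have spectral gap zero:*

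*(a) every $\nu$-invariant kernel that moves along a line through the current state, where the direction is drawn from a fixed distribution with bounded density on the sphere;*

*(b) elliptical slice sampling with any non-degenerate centered Gaussian reference measure.*

Part (a) includes exact hit-and-run and hit-and-run slice sampling. It also includes random walk Metropolis with elliptically symmetric increments, however heavy their tails.

Our bounds count iterations. Stepping out across $[r/2,r]$ takes about $r/(2w)$ density evaluations, which is expensive far out in the tails. One can instead use the grid $\{\sinh(w(k+u)):k\in\mathbb N_0\}$ with $u$ uniform on $(0,1)$. It has a bounded number of points in $[r/2,r]$. All our results hold for this grid too. The proofs use only that the grid is locally finite, is independent of the current radius, and almost surely yields a bounded bracket.

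## 5 Related Work

The closest result is that of Rudolf and Schär (2026). For smooth rotationally invariant targets they prove dimension-independent gaps of GPSS. The bounds are $1/16$ under log-concavity along rays, and $(m-1)/(16m)$ for a class containing the multivariate $t$-distribution with $m>2$ degrees of freedom. They use the comparison of hybrid and ideal slice samplers due to Power et al. (2024). Theorem 3.4 shows that dimension independence is lost when the Student-$t$ coordinates are independent.

Several methods achieve geometric or uniform ergodicity for heavy tails by transforming the space (Johnson and Geyer, 2012; Yang et al., 2024; Grazzi et al., 2026; Brešar and Mijatović, 2026). Their ergodicity theorems require at least that $\varrho(x)=O(|x|^{-d-\beta})$ for some $\beta>0$. Ostmeyer (2024) adds radial Metropolis moves to a local sampler and obtains exponential convergence from a drift condition on every ray. Independent Cauchy coordinates violate all these hypotheses as soon as $d\ge2$.

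Milinanni et al. (2026) give warm-start bounds for stereographic samplers on convex measures. Andrieu et al. (2023) give subgeometric bounds for random walk Metropolis on (4). Geometric ergodicity is also known for Gibbs samplers tailored to particular heavy-tailed models, see Roy and Hobert (2010) and de la Cruz and Humeniy (2026).

Some of our tools have precedents. Reversibility and positivity of shrinkage were proved by Hasenpflug et al. (2025), and we include a short proof of the form we need. The two-point estimates in Appendix A resemble the gradients of Hajłasz (1996). The proof of Theorem 3.3 adapts the dual certificates that Kook and Vempala (2026) used for hit-and-run.

## 6 Examples

**Generalized linear models.** Logistic, probit, Poisson and Gaussian likelihood terms are admissible functions of the linear predictor, and their tails are light or tend to a positive constant. Give each coefficient a flat, Gaussian, Laplace or Student-$t$ prior. By Theorem 3.1(b), GPSS has a spectral gap whenever the posterior is proper. This includes logistic regression with the Cauchy priors of Gelman et al. (2008) for every data set, separable or not.

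**Robust regression and inverse problems.** Student-$t$ errors with fixed scale, and Cauchy priors on differences $x_i-x_j$, also fall under Theorem 3.1(b). These posteriors may have many modes.

**Sparse regression.** The horseshoe density (Carvalho et al., 2010) with fixed global scale has a logarithmic pole and Cauchy tails. It is a pole factor times an admissible function. By Theorem 3.1(a) it can be combined with any bounded admissible likelihood terms. By Theorem 3.1(c) it can be combined with any bounded positive log-concave likelihood, such as that of multinomial logistic regression.

## 7 Discussion

For regression densities, a finite moment of positive order is exactly what GPSS needs for a spectral gap. This confirms the application proposed by Schär et al. (2023). On products of Student-$t$ distributions, the advantage over hit-and-run and elliptical slice sampling is a qualitative one.

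The gap in Theorem 3.1 is not explicit, and it can be very small for multimodal targets. We have not treated constrained supports or scale parameters that are sampled jointly with the coefficients. We also have not shown that the dependence on $\mu$ in Theorem 3.4 is sharp.

## Appendix A: The Energy of a Transition

We normalize $\int\varrho=1$. The function $f$ is always bounded and Borel, which suffices by density. The constants $c,C$ may change from line to line. If $(X,Y)$ is a stationary step of a $\nu$-invariant kernel $P$, then
$$\operatorname{gap}(P)\operatorname{Var}_\nu f\le\langle f,(I-P)f\rangle=\tfrac12\mathbb E\,(f(X)-f(Y))^2. \tag{5}$$
For $f=\mathbf 1_A$ the right-hand side equals $\mathbb P(X\in A,\,Y\notin A)$.

**Lemma A.1.** *Let $J$ be a bounded open interval and $S\subset J$ an open set. Shrinkage with bracket $J$ and slice $S$ terminates almost surely. Its kernel $H$ has a density, is self-adjoint on $L^2(S)$, and satisfies $0\le H\le\Pi$. Here $\Pi$ averages over the connected components of $S$.*

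*Proof.* The component of the current point always stays in the bracket. Hence each proposal is accepted with probability bounded away from zero.

Consider rejected points $v_1,\dots,v_n$ and brackets $J=J_0\supset\dots\supset J_n$, where $v_i\in J_{i-1}\setminus S$ and $J_i$ is one of the two parts of $J_{i-1}\setminus\{v_i\}$. Starting at $u\in S$, the density of this history followed by acceptance of $v\in S$ is
$$\mathbf 1_{J_n}(u)\,\mathbf 1_{J_n}(v)\prod_{i=0}^n|J_i|^{-1}.$$
Summing and integrating over histories writes $H$ as a nonnegative mixture of the kernels $\mathbf 1_{J_n}(u)\mathbf 1_{J_n}(v)$. So $H$ is symmetric and positive semidefinite. Being Markov, it is a contraction. Each $J_n\cap S$ is a union of components of $S$, so $H=\Pi H\Pi\le\Pi$. ∎

For $t<\varrho^{(1)}(x)$, let $f_{\rm rad}(x,t)$ be the mean of $f$ over the component containing $x$ of the slice on the ray through $x$. Define $f_{\rm dir}(x,t,\eta,\mathrm{cut})$ in the same way on the cut circle. Both means are taken with respect to length. Set
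$$G_{\rm rad}(x):=|x|^{1-d}\int_0^{\varrho^{(1)}(x)}(f(x)-f_{\rm rad})^2\,dt,$$
$$G_{\rm dir}(x,\eta):=|x|^{1-d}\,\mathbb E_{\rm cut}\int_0^{\varrho^{(1)}(x)}(f(x)-f_{\rm dir})^2\,dt.$$
Finally, let $G:=G_{\rm rad}+\mathbb E_\eta G_{\rm dir}$ and $\mathcal E(f):=\int G\,dx$.

**Lemma A.2.** *The kernel $Q$ is well defined and $\nu$-invariant, and $Q(x,\cdot)\ll\nu$ for every state $x$. If $\operatorname{Var}_\nu f\le K\mathcal E(f)$ for all $f$, then $\operatorname{gap}(Q)\ge1/(6K)$.*

*Proof.* By Lemma A.1 the new direction has a density on the sphere. On almost every ray $\varrho^{(1)}$ is integrable. There the slice has finite length and almost surely contains only finitely many grid points. So stepping out terminates, and the new radius has a density.

Let $\hat\nu$ be the joint law of $(x,t)$. It is the measure $dt\,dr\,d\theta$ on $\{0<t<\varrho^{(1)}(r\theta)\}$. The two updates define operators $P_{\rm dir}$ and $P_{\rm rad}$ on $L^2(\hat\nu)$.

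Given $t$, the circle and the cut, the current point is uniform on the slice within the circle. Given $t$, the ray and the grid, it is uniform on the slice within the ray. In the second case, the grid points outside the slice partition the ray into brackets without cutting any component. Lemma A.1 now shows that both operators are self-adjoint with $0\le P_\bullet\le I$. In particular $\nu$ is invariant. With $\mathcal E_\bullet(F):=\langle F,(I-P_\bullet)F\rangle$, the lemma also gives
$$\mathcal E(f)\le\mathcal E_{\rm rad}(f)+\mathcal E_{\rm dir}(f).$$

Put $F:=P_{\rm rad}f$. Then $Qf$ is the conditional expectation of $P_{\rm dir}F$ given $x$. Since $P_\bullet^2\le P_\bullet$,
$$\|f\|^2-\|Qf\|^2\ge\mathcal E_{\rm rad}(f)+\mathcal E_{\rm dir}(F).$$
Moreover,
$$\mathcal E_{\rm dir}(f)\le2\mathcal E_{\rm dir}(F)+2\|f-F\|_{L^2(\hat\nu)}^2\le2\mathcal E_{\rm dir}(F)+2\mathcal E_{\rm rad}(f).$$
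Hence $\mathcal E(f)\le3(\|f\|^2-\|Qf\|^2)$. For centered $f$ this gives $\|Qf\|^2\le(1-\frac1{3K})\|f\|^2$. ∎

The next lemma says that $\mathcal E$ controls local moves and contractions.

**Lemma A.3.** *(a) For every Borel set $E$ and every $b>0$,*
$$\int_E\Big(\min_{B(x,2b)}\varrho\Big)\,b^{-d}\!\int_{B(x,b)}(f(x)-f(y))^2\,dy\,dx\le C_d\int_{E+B(0,2b)}G.$$

*(b) Let $Z$ be uniform on a ball $B_0\subset B(0,b)$. For $\lambda\in[\frac12,1)$ set*
$$\Gamma_\lambda(x):=\{\lambda'x+(1-\lambda')z:\ \lambda\le\lambda'\le1,\ |z|\le2b\}.$$
*If $E,E'$ are Borel sets with $\Gamma_\lambda(x)\subset E'$ for all $x\in E$, then*
$$\int_E\Big(\min_{\Gamma_\lambda(x)}\varrho\Big)\,\mathbb E\big(f(x)-f(\lambda x+(1-\lambda)Z)\big)^2dx\le C\int_{E'}G,$$
*where $C$ depends only on $d$, $b$ and $B_0$.*

*Proof.* Let $0<\lambda<1$. If $t$ is below the minimum of $\varrho^{(1)}$ on the segment $[\lambda x,x]$, then $f_{\rm rad}(x,t)=f_{\rm rad}(\lambda x,t)$. Integrating over these $t$ gives
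$$(f(x)-f(\lambda x))^2\min_{[\lambda x,x]}\varrho\le2\lambda^{1-d}G(x)+2G(\lambda x). \tag{6}$$
Now let $|x|=|z|$ with $z\neq\pm x$, and let $\eta_{xz}$ be the unit tangent at $x$ of the shorter arc to $z$. The cut misses this arc with probability at least $\frac12$. The same argument therefore gives
$$(f(x)-f(z))^2\min_{\rm arc}\varrho\le4G_{\rm dir}(x,\eta_{xz})+4G_{\rm dir}(z,\eta_{zx}). \tag{7}$$

(a) Take two points at distance at most $b$, one of them in $E$. Name them so that $|x|\le|y|$, and put $z:=|x|\,y/|y|$. As $z$ is the projection of $y$ onto $B(0,|x|)$, we have $|z-x|\le b$. So the arc from $x$ to $z$ and the segment $[z,y]$ lie in $B(x,b)$, hence within distance $2b$ of both points.

By (6) and (7), $(f(x)-f(y))^2$ times the minimum of $\varrho$ on this path is at most a constant times
$$G_{\rm dir}(x,\eta_{xz})+G_{\rm dir}(z,\eta_{zx})+G(z)+(|y|/|x|)^{d-1}G(y).$$
We claim that each term integrates over the pairs to at most $C_db^d\int_{E+B(0,2b)}G$.

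- For the first term, fix $x$ and integrate $y$ over $B(x,b)$. This ball is invariant under rotations fixing $x$, so $\eta_{xz}$ is uniform.
- For the second and third terms, use the map $(x,y)=(r\theta,r'\theta')\mapsto(r\theta',r'\theta)$. It preserves Lebesgue measure and the distance within the pair, and its first component is $z$. Then argue as for the first term.
- For the last term, use $\int_{B(y,b)}(|y|/|x|)^{d-1}dx\le C_db^d$. If $|y|\ge2b$, the integrand is at most $2^{d-1}$. Otherwise the integral is at most $(2b)^{d-1}\int_{B(0,3b)}|x|^{1-d}dx$.

(b) Insert the point $\lambda x$. Apply (6) to the first difference. To the second, apply (a) with the set $\lambda E$ and the radius $(1-\lambda)b$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 3.2

Constants may depend on $\varrho$. Subtract a constant so that $\int_{B(0,R)}f\,dx=0$. Lemma A.3(a) with $E=B(0,R)$ and $b=2R$ gives
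$$\int_{B(0,R)}f^2dx\le C\mathcal E(f). \tag{8}$$
By Lemma A.2 it suffices to prove $\int f^2\varrho\le C\mathcal E(f)$.

**Step 1: the tails.** Let $Y_0$ have density proportional to $\varrho_0$. Set $Y_{k+1}:=(Y_k+Z_k)/2$, with independent $Z_k$ uniform on $B(0,1)$. Let $p_k$ be the density of $Y_k$.

By (C1) and induction, $p_k\le C^{k+1}\varrho_0$. By (C1) again, $\min_{\Gamma_{1/2}(x)}\varrho\ge c\varrho_0(x)$. Applying Lemma A.3(b) to each step gives
$$\mathbb E(f(Y_0)-f(Y_n))^2\le C_n\mathcal E(f).$$

Write $Y_n=2^{-n}Y_0+W_n$. Then $W_n$ is independent of $Y_0$ and $|W_n|\le1$. Its density is bounded uniformly in $n\ge1$, because it contains the independent summand $Z_{n-1}/2$. Hence
$$p_n(y)\le C\int_{B(2^ny,2^n)}\varrho_0,$$
with $C$ independent of $n$. In particular $p_n\le C$, and (C2) gives $p_n\le C2^{-n\gamma}p_0$ outside $B(0,R)$.

Fix $n$ with $C2^{-n\gamma}\le\frac14$. Then
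$$\mathbb Ef(Y_0)^2\le2C_n\mathcal E(f)+2\,\mathbb Ef(Y_n)^2\le2C_n\mathcal E(f)+\tfrac12\mathbb Ef(Y_0)^2+C\int_{B(0,R)}f^2dx.$$
Together with (8) this yields
$$\int f^2\varrho_0\le C\mathcal E(f). \tag{9}$$
If $g$ is the empty product, the proof is complete.

**Step 2: the poles.** The hyperplanes cut $\mathbb R^d$ into finitely many open convex cells. Fix a cell $\Omega$ and a closed ball $B_0\subset\Omega$, and let $Z$ be uniform on $B_0$. Put $\delta:=\min_i\delta_i$.

Let $M\ge1$ be a constant to be chosen. In this step, $c$ and $C$ depend on neither $M$ nor the index $k$ below. For each integer $k$ with $\tau:=M2^{-k}\le\frac12$, set
$$E_k:=\{x\in\Omega:2^{-k-1}<\delta(x)\le2^{-k}\},\qquad x_u:=(1-u)x+uZ\quad(0\le u\le\tau).$$
Each $\delta_i$ is affine on $\Omega$. Thus, for $x\in E_k$,
$$\tfrac12\delta_i(x)+cu\le\delta_i(x_u)\le\delta_i(x)+Cu. \tag{10}$$
By (10), (1) and (C1),
$$\varrho(x)\le C\,\Phi(x)\,\varrho(x_u),\qquad\Phi(x):=\prod_i\big(1+\tau/\delta_i(x)\big)^{\beta_i}. \tag{11}$$

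We first bound the density $q_k$ of $x_\tau$ when $x$ is distributed according to $\mathbf 1_{E_k}\varrho\,dx$. The points $x$ that can lead to a given value $y$ lie in a ball $B'$ of radius $C\tau$. So (11) gives
$$q_k(y)\le C\varrho(y)\,\tau^{-d}\int_{B'\cap E_k}\Phi.$$

There is $p>1$ such that $\tau^{-d}\int_{B'}\Phi^p\le C$. If the normals are independent, choose $p$ with $p\max_i\beta_i<1$ and use the signed distances as coordinates. Otherwise choose $p$ with $p\sum_i\beta_i<1$ and apply Hölder's inequality.

The set $E_k$ lies in finitely many slabs of width $2\tau/M$, so $\operatorname{vol}(B'\cap E_k)\le C\tau^d/M$. Hölder's inequality therefore gives $q_k\le CM^{-(1-1/p)}\varrho$. By (10), $q_k$ is supported in $\{c\tau\le\delta\le C\tau\}$. As $k$ varies, these sets have overlap bounded independently of $M$. Consequently,
$$\sum_k\int_{E_k}\varrho(x)\,\mathbb Ef(x_\tau)^2\,dx\le CM^{-(1-1/p)}\int f^2\varrho. \tag{12}$$

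Next we bound the cost of moving from $x$ to $x_\tau$. Divide $[0,\tau]$ at the points $u_l=l\tau/N$, $0\le l\le N$. Then
$$x_{u_{l+1}}=\lambda_lx_{u_l}+(1-\lambda_l)Z,\qquad\lambda_l:=\frac{1-u_{l+1}}{1-u_l}\ge1-\frac{2\tau}N.$$
By (10), all these points lie in $E_k^*:=\{y\in\Omega:2^{-k-2}\le\delta(y)\le C\tau\}$.

For $y\in E^*_k$, the values of $\delta_i$ on $\Gamma_{\lambda_l}(y)$ differ from $\delta_i(y)$ by at most $(2\tau/N)(C+\delta_i(y))$. Since $\delta_i(y)\ge\tau/(4M)$, this is at most $\delta_i(y)/2$ once $N=N(M)$ is large. It follows from (1) and (C1) that $\min_{\Gamma_{\lambda_l}(y)}\varrho\ge c\varrho(y)$.

For fixed $Z$, substitute $y=x_{u_l}$. We have $dx\le2^d\,dy$, and $\varrho(x)\le C_M\varrho(y)$ by (11). Applying Lemma A.3(b) on $E^*_k$ to each of the $N$ steps gives
$$\int_{E_k}\varrho(x)\,\mathbb E(f(x)-f(x_\tau))^2dx\le C_M\int_{\{2^{-k-3}\le\delta\le CM2^{-k}\}}G.$$
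The right-hand sides sum over $k$ to at most $C_M\mathcal E(f)$.

Outside the sets $E_k$ of all cells we have $g\le C_M$ almost everywhere. Summing over the cells and using (12), we obtain
$$\int f^2\varrho\le C_M\int f^2\varrho_0+C_M\mathcal E(f)+CM^{-(1-1/p)}\int f^2\varrho.$$
Choose $M$ so that the last coefficient is at most $\frac12$, and apply (9). ∎

### B.2 Proof of Theorem 3.1

**Necessity in (a).** Let $K>1$. The radius update can move from $r$ into $(0,r/K]$ only if its first proposal below $r$ lands there. Indeed, that proposal is either accepted or becomes the lower end of the bracket. It is uniform on $(r_{\min},r)$, where $r_{\min}\ge0$ is the initial lower end. Hence
$$\mathbb P(|Y|\le|X|/K\mid X)\le1/K.$$

Suppose $\operatorname{gap}(Q)>0$, and write $m(R):=\nu(|x|>R)$. For $m(R)\le\frac12$, (5) gives
$$\tfrac12\operatorname{gap}(Q)\,m(R)\le m(R)-m(KR)+m(R)/K.$$
With $K=4/\operatorname{gap}(Q)$ we get $m(KR)\le(1-\operatorname{gap}(Q)/4)\,m(R)$. So $m$ decays polynomially, and a positive moment is finite.

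For the remaining claims, set $\varrho_0(x):=\prod_jh_j(a_j\cdot x)\le\varrho(x)$. After rescaling the arguments of the $h_j$, we may assume $|a_j|=1$. The $a_j$ span $\mathbb R^d$ because $\varrho_0$ is integrable. We verify the hypotheses of Theorem 3.2.

We use two estimates for a tail $h$, valid for all $u,s\ge1$. If $h$ is regularly varying with index $\rho$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give, for every $\varepsilon>0$,
$$C_\varepsilon^{-1}s^{\rho-\varepsilon}\le h(su)/h(u)\le C_\varepsilon s^{\rho+\varepsilon}. \tag{13}$$
If $h$ is within constant factors of a power, then $\varepsilon=0$ is allowed. If $h$ is light, iterating $h(2u)/h(u)\to0$ and using monotonicity gives, for every $N$,
$$h(su)/h(u)\le C_Ns^{-N}. \tag{14}$$

**Condition (C1).** It suffices to treat one factor. Let $|v|\le b$ and $\lambda\in[\frac12,1]$. For large $|u|$, the number $\lambda u+(1-\lambda)v$ lies between $u/3$ and $u$. Then (13) or (14) gives $h_j(\lambda u+(1-\lambda)v)\ge c\,h_j(u)$. For bounded $u$ this follows from continuity and positivity.

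**Condition (C2).** Given $y$, call an index $j$ *far* if $|a_j\cdot y|\ge4$, and *near* otherwise. Choose $R$ so that every $y$ with $|y|\ge R$ has a far index. Let $T(s):=\int_{|x|\ge s}\varrho_0$. We claim that, for $|y|\ge R$ and $s\ge2$,
$$\int_{B(sy,s)}\varrho_0\le C_\varepsilon\big(s^{2m\varepsilon}\,T(s)+s^{-1}\big)\varrho_0(y), \tag{15}$$
where $m$ is the number of factors in (2).

Write the points of $B(sy,s)$ as $s(y+v)$ with $|v|\le1$. For a far index,
$$a_j\cdot s(y+v)=s'\,a_j\cdot y\qquad\text{with }s'\in[\tfrac34s,\tfrac54s].$$
For every index, near or far, the ratio $h_j(a_j\cdot s(y+v))/h_j(a_j\cdot y)$ is at most a constant times a fixed power of $s$. If $a_j\cdot y$ lies in a light tail of $h_j$ for some far $j$, then (14) with large $N$ proves (15).

Otherwise, consider the following linear system in $y'$:
$$a_j\cdot y'=a_j\cdot y\quad(j\text{ near}),\qquad\operatorname{sgn}(a_j\cdot y)\;a_j\cdot y'\ge4\quad(j\text{ far}).$$
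It is solved by $y$, and its right-hand sides are bounded by $4$. By Hoffman (1952), a feasible linear system has a solution whose norm is at most a constant times that of the right-hand side. The constant depends only on the matrix, and only finitely many matrices occur here. So there is a solution with $4\le|y'|\le C$, and in particular $\varrho_0(y')\ge c$.

The near factors agree at $s(y+v)$ and $s(y'+v)$. For the far factors, use the upper bound of (13) at $y$ and the lower bound at $y'$. This gives
$$\frac{\varrho_0(s(y+v))}{\varrho_0(y)}\le C_\varepsilon s^{2m\varepsilon}\,\frac{\varrho_0(s(y'+v))}{\varrho_0(y')}.$$
Since $B(sy',s)\subset\{|x|\ge s\}$, integration over $v$ proves (15).

**Sufficiency in (a).** The moment condition gives $T(s)\le Cs^{-q}$. Then (15) with small $\varepsilon$ yields (C2).

**Part (b).** Here (15) holds with $\varepsilon=0$. Integrate it over $\{|y|\ge K-1\}$, where $K\ge\max\{R+1,4\}$. Every $x$ with $|x|\ge Ks$ is counted by a full unit ball of points $y$. Therefore
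$$T(Ks)\le C\,T(K-1)\,\big(T(s)+1/s\big).$$
Choose $K$ with $C\,T(K-1)\le\frac12$. Then $T(s)+2/s$ is at least halved when $s$ is replaced by $Ks$. So $T$ decays polynomially, and (15) yields (C2).

**Part (c).** For $\lambda\in[0,1]$ and $|z|\le b$,
$$\ell(\lambda x+(1-\lambda)z)\ge\min\{\ell(x),\ell(z)\}\ge\frac{\min_{B(0,b)}\ell}{\sup\ell}\,\ell(x).$$
Hence $\ell\varrho_0$ satisfies (C1). If $x\in B(sy,s)$ and $s\ge2$, then $y=x/s+(1-1/s)z$ for some $|z|\le2$. So $\ell(x)\le C\ell(y)$, and $\ell\varrho_0$ inherits (C2) from $\varrho_0$. ∎

### B.3 Proof of Theorem 3.3

All constants in this proof are universal. For $\phi\in C_c^\infty$ put $v:=\nabla\phi$ and $\chi:=D\phi$, and define
$$L_1\phi:=-\varrho^{-1}\operatorname{div}(\varrho v),\qquad L_2\phi:=-\varrho^{-1}\operatorname{div}(\varrho\chi x),\qquad L:=K_1L_1+K_2L_2.$$
We will bound $\langle f,L\phi\rangle$ in terms of $\mathcal E(f)$ and $\|L\phi\|$.

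**Step 1: one dimension.** Let $p$ be the restriction of $\varrho^{(1)}$ to a ray or a cut circle, parametrized by arc length $s$. Let $\psi$ be a $C^1$ function. We require it to vanish at the cut in the case of a circle, and for large $s$ in the case of a ray.

The function $\Psi(s,t):=2\psi(s)(1-t/p(s))$ vanishes at both ends of each component of $\{p>t\}$. Direct computation gives
$$\int_0^{p}\partial_s\Psi\,dt=(\psi p)',\qquad\int_0^p(\partial_s\Psi)^2dt\le2p\,\big(\psi'^2+\psi^2(p'/p)^2\big).$$
If $\bar f$ denotes the mean of $f$ on the component, it follows that
$$\int f\,(\psi p)'\,ds=\iint_{t<p}(f-\bar f)\,\partial_s\Psi\,dt\,ds. \tag{16}$$
Integrating (16) over the rays and applying the Cauchy–Schwarz inequality gives
$$\Big(\int f\operatorname{div}(\varrho\psi\theta)\,dx\Big)^2\le2\mathcal E(f)\int\Big[(\partial_r\psi)^2+\psi^2\Big(\frac{d-1}r-\partial_rU\Big)^2\Big]d\nu. \tag{17}$$

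**Step 2: the operator $L_1$.** Split $v=(v\cdot\theta)\theta+v_\perp$. To the first part we apply (17).

For the second part, consider a circle $s\mapsto x(s)$ of radius $r$, cut at $s_0$, and take
$$\psi(s):=(d-1)\Big(1-\cos\frac{s-s_0}r\Big)\,v(x(s))\cdot x'(s).$$
At a point where $x'(s)=\eta$, the average of $(\psi p)'/p$ over the cut equals
$$(d-1)\Big[\eta^T\nabla^2\phi\,\eta-\frac{v\cdot\theta}r-(v\cdot\eta)(\nabla U\cdot\eta)\Big].$$
Its average over $\eta$ is $\varrho^{-1}\operatorname{div}(\varrho v_\perp)$. So averaging (16) over circles and cuts gives
$$\Big(\int f\operatorname{div}(\varrho v_\perp)\,dx\Big)^2\le C\mathcal E(f)\,(d-1)^2\!\int\mathbb E_\eta\Big[(\eta^T\nabla^2\phi\,\eta)^2+\frac{|v|^2}{r^2}+(v\cdot\eta)^2(\nabla U\cdot\eta)^2\Big]d\nu.$$

Let $|\cdot|_F$ be the Frobenius norm. For a symmetric matrix $A$, the fourth moments of $\eta$ give
$$(d-1)^2\,\mathbb E_\eta(\eta^TA\eta)^2\le2(\operatorname{tr}A)^2+4|A|_F^2,$$
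$$(d-1)^2\,\mathbb E_\eta(v\cdot\eta)^2(\nabla U\cdot\eta)^2\le3\Lambda_1|v|^2.$$
Adding the radial and tangential parts, we find
$$\langle f,L_1\phi\rangle^2\le C\mathcal E(f)\int\Big[(\Delta\phi)^2+|\nabla^2\phi|_F^2+\frac{d^2|v|^2}{r^2}+\Lambda_1|v|^2\Big]d\nu.$$

Three standard facts control this integral.

- We have $\Delta\phi=-L_1\phi+\nabla U\cdot v$.
- Bochner's identity reads $\|L_1\phi\|^2=\int(|\nabla^2\phi|_F^2+v^T\nabla^2U\,v)\,d\nu$.
- Hardy's inequality states that $\frac{(d-2)^2}4\int u^2r^{-2}dx\le\int|\nabla u|^2dx$. Applied to the components of $v\sqrt\varrho$, it gives $d^2\int|v|^2r^{-2}d\nu\le C\int(|\nabla^2\phi|_F^2+\Lambda_1|v|^2)\,d\nu$.

Together they yield
$$\langle f,L_1\phi\rangle^2\le C\mathcal E(f)\big(\|L_1\phi\|^2+\Lambda_1\|v\|^2\big). \tag{18}$$

**Step 3: the operator $L_2$.** Put $m:=d-DU$. The adjoint of $D$ in $L^2(\nu)$ is $D^*=-D-m$, and $L_2\phi=D^*\chi$. Integration by parts gives
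$$\|L_2\phi\|^2=\|D\chi\|^2+\int\chi^2D^2U\,d\nu.$$
Also $\|m\chi\|\le\|L_2\phi\|+\|D\chi\|$. With $\psi=r\chi$, the integrand in (17) is $(\chi+D\chi)^2+(m-1)^2\chi^2$. Hence
$$\langle f,L_2\phi\rangle^2\le C\mathcal E(f)\big(\|L_2\phi\|^2+\Lambda_2\|\chi\|^2\big). \tag{19}$$

**Step 4: combination.** We have $\nabla D^*\chi=D^*\nabla\chi-\nabla\chi+\chi\nabla DU$ and $Dv=\nabla\chi-v$. Therefore
$$\langle L_1\phi,L_2\phi\rangle=\int\big(|\nabla\chi|^2-2v\cdot\nabla\chi+\chi\,v\cdot\nabla DU\big)d\nu\ge-\|v\|^2-\sqrt{\Lambda_1\Lambda_2}\,\|v\|\|\chi\|.$$
Since $K_1\|v\|^2+K_2\|\chi\|^2=\langle\phi-\nu(\phi),L\phi\rangle$, inequality (3) implies
$$K_1\|v\|^2+K_2\|\chi\|^2\le\|L\phi\|^2.$$
Expanding $\|L\phi\|^2$, we conclude that
$$K_1^2\|L_1\phi\|^2+K_2^2\|L_2\phi\|^2\le\big(1+2K_2+\sqrt{K_1\Lambda_1K_2\Lambda_2}\big)\|L\phi\|^2.$$
With (18) and (19) this gives
$$\langle f,L\phi\rangle^2\le C(1+K_1\Lambda_1+K_2\Lambda_2)\,\mathcal E(f)\,\|L\phi\|^2. \tag{20}$$

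It remains to show that $L(C_c^\infty)$ is dense in $L^2_0(\nu)$. If $u\in L^2(\nu)$ is orthogonal to this space, then $u$ is smooth by elliptic regularity, and $Lu=0$. Write $e(u):=K_1|\nabla u|^2+K_2(Du)^2$. For $\zeta\in C_c^\infty$, testing against $\zeta^2u$ gives
$$\int\zeta^2e(u)\,d\nu\le4\int u^2e(\zeta)\,d\nu.$$
Take $\zeta=\zeta_0(\cdot/R)$ with $\zeta_0=1$ on $B(0,1)$. Then $e(\zeta)$ is bounded uniformly in $R\ge1$ and vanishes on $B(0,R)$. Letting $R\to\infty$ shows that $u$ is constant.

Thus (20) gives $\operatorname{Var}_\nu f\le C(1+K_1\Lambda_1+K_2\Lambda_2)\mathcal E(f)$, and Lemma A.2 finishes the proof. ∎

### B.4 Proof of Theorem 3.4: Lower Bound

In this subsection and the next, constants depend only on $\alpha$ unless stated otherwise. Let $\pi$ be the probability measure on $\mathbb R$ with density $h(u)\propto(1+u^2)^{-(1+\alpha)/2}$. We first show that, for $\mu=0$,
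$$\operatorname{Var}_\nu\phi\le C\kappa\|\nabla\phi\|^2+C\|D\phi\|^2. \tag{21}$$

The product $\int_y^\infty(1+u^2)^{-1}h\,du\cdot\int_0^yh^{-1}du$ is bounded in $y>0$. By the criterion of Muckenhoupt (1972), smooth functions $\varphi$ on $\mathbb R$ therefore satisfy
$$\int\frac{(\varphi-\varphi(0))^2}{1+u^2}\,d\pi\le C\int\varphi'^2d\pi,\qquad\text{and hence}\qquad\varphi(0)^2\le C\int(\varphi^2+\varphi'^2)\,d\pi. \tag{22}$$
Let $\phi\in\mathbb R+C_c^\infty$ be centered. If $0\le\omega(u)\le S/(1+u^2)$, applying (22) in each coordinate gives
$$\int\phi^2\sum_i\omega(x_i)\,d\nu\le Cd\,\pi(\omega)\|\phi\|^2+CS\|\nabla\phi\|^2. \tag{23}$$

Let $M:=Kd^{1/\alpha}$, with $K$ large and to be chosen. Then
$$d\,\pi(|u|\ge M)\le CK^{-\alpha},\qquad M^2+d\int_{|u|\le2M}u^2d\pi\le C_K\kappa. \tag{24}$$
Let $N(x)$ count the coordinates with $|x_i|>2M$, and let $N'(x)$ count those with $M\le|x_i|\le2M$.

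The Efron–Stein inequality gives $\|\phi\|^2\le\sum_i\|\phi-\phi|_{x_i=0}\|^2$. Split the $i$-th term at $|x_i|=2M$ and use (22). The result is
$$\|\phi\|^2\le CM^2\|\nabla\phi\|^2+CK^{-\alpha}\|\phi\|^2+2\int N\phi^2d\nu. \tag{25}$$

Take a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Set $W_i(x):=x_i\zeta(|x_i|/M)$. For large $K$,
$$-\varrho^{-1}\operatorname{div}(\varrho W)\ge\tfrac\alpha2N-CN'.$$
Multiply by $\phi^2$ and integrate by parts. There are no boundary terms, because $uh(u)\to0$ as $|u|\to\infty$. Writing $W=x-(x-W)$, we get
$$\int N\phi^2d\nu\le C\int N'\phi^2d\nu+C\|\phi\|\|D\phi\|+C\big\|\phi\,|x-W|\big\|\,\|\nabla\phi\|.$$

We have $|x-W|^2\le\sum_ix_i^2\mathbf 1_{|x_i|\le2M}$. Apply (23) with $\omega=\mathbf 1_{M\le|u|\le2M}$ and with $\omega=u^2\mathbf 1_{|u|\le2M}$. Inserting the results and (24) into (25) yields
$$\|\phi\|^2\le CK^{-\alpha}\|\phi\|^2+C\|\phi\|\|D\phi\|+C_K\big(\sqrt\kappa\,\|\phi\|\|\nabla\phi\|+\kappa\|\nabla\phi\|^2\big).$$
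Fix $K$ with $CK^{-\alpha}\le\frac12$. Young's inequality now gives (21).

For general $\mu$, translate (21) and use $(x-\mu)\cdot\nabla=D-\mu\cdot\nabla$. This gives (3) with $K_1=C(\kappa+|\mu|^2)$ and $K_2=C$. The $k$-th derivative of $\log h$ is $O((1+|u|)^{-k})$ for $k=1,2$. So the remaining hypotheses of Theorem 3.3 hold with $\Lambda_1=Cd$ and $\Lambda_2=C(d+|\mu|^2)$. The lower bound follows. ∎

### B.5 Proof of Theorem 3.4: Upper Bound

Let $\mu=0$. We may assume that $d$ exceeds a constant depending on $\alpha$. Put $n:=d-1$, and write $x=(x_1,y)$ with $y\in\mathbb R^n$. Let $V\sim\pi^{\otimes n}$, and denote its density by $h_n$.

**Step 1: moments.** For fixed $k>0$ and large $d$ we claim that
$$c_k\kappa^{-k}\le\mathbb E|V|^{-2k}\le C_k\kappa^{-k}. \tag{26}$$
By (24) and Markov's inequality, $\mathbb P(|V|^2\le C\kappa)\ge\frac12$. This proves the lower bound.

For the upper bound, set $l(\lambda):=\mathbb Ee^{-\lambda V_1^2}$, so that
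$$\mathbb E|V|^{-2k}=\frac1{\Gamma(k)}\int_0^\infty\lambda^{k-1}l(\lambda)^n\,d\lambda.$$
We have $1-l(\lambda)\ge\frac\lambda2\mathbb E[V_1^2;\,V_1^2\le1/\lambda]$. In each of the three cases defining $\kappa$, this gives
$$n\big(1-l(u/\kappa)\big)\ge c\,u^{\min\{\alpha,1\}/2},\qquad1\le u\le\kappa.$$
So the range $\lambda\le1$ contributes $O(\kappa^{-k})$. For $\lambda\ge1$ we have $l(\lambda)\le\min\{l(1),C\lambda^{-1/2}\}$, so this range contributes an amount exponentially small in $n$.

**Step 2: a test function far out on an axis.** Fix a nonzero $\varphi\in C_c^1(\mathbb R)$ and set
$$F(z,y):=\varphi(\log|z|-\log|y|),\qquad f_R(x):=F(x_1/R,y).$$
The radius update does not change $f_R$. Given the circle, the states before and after the direction update both have density proportional to $\varrho$ on it. Let $\tilde X$ be a conditionally independent copy of $X$ on the circle. Then (5) gives
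$$\operatorname{gap}(Q)\operatorname{Var}_\nu f_R\le2\,\mathbb E\operatorname{Var}(f_R(X)\mid\text{circle})=2\,\mathbb E\big[f_R(X)(f_R(X)-f_R(\tilde X))\big]. \tag{27}$$

We multiply by $R^\alpha$, substitute $x_1=Rz$, and let $R\to\infty$ with $d$ fixed. The weight $R^{1+\alpha}h(Rz)$ increases to $c|z|^{-1-\alpha}$. By (26), $|F(z,y)|\,|z|^{-1-\alpha}h_n(y)$ is integrable. So it suffices to find the limit of the conditional law of $\tilde X$ for fixed $z$ and $y$.

Realize $\eta$ as the normalized projection of a fixed standard Gaussian vector onto $x^\perp$. Then $\eta\to(0,\eta')$, where $\eta'$ is uniform on the unit sphere of $\mathbb R^n$. Almost surely no coordinate of $\eta'$ vanishes. Parametrize the circle by
$$x(s)=x\cos(s/r)+r\eta\sin(s/r).$$
Since $\varrho$ and $f_R$ are even, we may restrict to $|s|\le\pi r/2$. For almost every $s$,
$$\varrho(x(s))/h(x_1)\to h_n(y+s\eta'),\qquad f_R(x(s))\to F(z,y+s\eta').$$

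The following bounds hold for large $R$, with constants depending on the fixed data. For $i\ge2$ we have $|x_i(s)|\ge c|s|-|x_i|$, so $h(x_i(s))\le C(1+|s|)^{-1-\alpha}$. The ratio $h(x_1(s))/h(x_1)$ is bounded for $|s|\le r$, and is at most $C|s|^{1+\alpha}$ otherwise. Thus $\varrho(x(s))/h(x_1)$ is dominated by the integrable function $C(1+|s|)^{-(1+\alpha)(d-2)}$.

In the limit, the move on the circle is therefore an exact hit-and-run step $V\to\tilde V$ for $\pi^{\otimes n}$. The pair $(V,\tilde V)$ is exchangeable, and $\nu(f_R)^2=O(R^{-2\alpha})$. Hence (27) becomes
$$\operatorname{gap}(Q)\int\mathbb EF(z,V)^2\frac{dz}{|z|^{1+\alpha}}\le\int\mathbb E\big(F(z,V)-F(z,\tilde V)\big)^2\frac{dz}{|z|^{1+\alpha}}.$$
Since $\varphi$ is Lipschitz with compact support, integration over $z$ and exchangeability give
$$\operatorname{gap}(Q)\,\mathbb E|V|^{-\alpha}\le C\,\mathbb E\Big[|V|^{-\alpha}\log_+^2\big(|\tilde V|/|V|\big)\Big]. \tag{28}$$

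**Step 3: hit-and-run steps have length of order one.** Write $\tilde V=V+S\xi/\sqrt n$, where $\xi\sim\mathcal N(0,I_n)$ is independent of $V$. Given $V$ and $\xi$, the density of $S$ is proportional to
$$p(s):=h_n(V+s\xi/\sqrt n)/h_n(V).$$
We have $(-\log p)''\le(1+\alpha)|\xi|^2/n$, so $\int p\ge c\sqrt n\,|\xi|^{-1}\max p$. As $p(0)=1$, the density of $S$ is at most
$$C\,n^{-1/2}|\xi|\,\min\{1,p(s)\}\le C\,n^{-1/2}|\xi|\,p(s)^{1/4}. \tag{29}$$

By independence, $\mathbb E\,p(s)^{1/2}=b(s/\sqrt n)^n$, where
$$b(\tau):=\mathbb E\int\sqrt{h(u)h(u+\tau\xi_1)}\,du.$$
The function $b$ is continuous and less than $1$ for $\tau\ne0$. Applying Fatou's lemma to $1-b(\tau)=\frac12\mathbb E\int(\sqrt{h(u+\tau\xi_1)}-\sqrt{h(u)})^2du$ gives $1-b(\tau)\ge c\tau^2$ near $0$. It decays polynomially at infinity, because $\int\sqrt{h(u)h(u+v)}\,du\le2\,\pi(|u|\ge|v|/2)^{1/2}$. Hence $b(\tau)\le(1+\tau^2)^{-c}$ for some $c>0$.

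Finally, on the event $S=s$,
$$\log_+\frac{|\tilde V|}{|V|}\le\frac{|s|\,|\xi\cdot V|}{\sqrt n\,|V|^2}+\frac{s^2|\xi|^2}{2n|V|^2}.$$
Given $V$, the variable $\xi\cdot V/|V|$ is standard normal. By (29), the Cauchy–Schwarz inequality and (26), the right-hand side of (28) is at most
$$C\kappa^{-\alpha/2}\int\Big(\frac{s^2}{n\kappa}+\frac{s^4}{\kappa^2}\Big)\Big(1+\frac{s^2}n\Big)^{-cn/2}ds\le\frac{C\kappa^{-\alpha/2}}{d\,\kappa}.$$
Here we used $\kappa\ge d$, and that $(1+s^2/n)^n$ increases with $n$. Dividing by $\mathbb E|V|^{-\alpha}\ge c\kappa^{-\alpha/2}$ completes the proof. ∎

### B.6 Proof of Proposition 4.1

Let $(X,Y)$ be a stationary step of the kernel $P$ in question. Constants may depend on $d$, $\alpha$ and $P$.

(a) Let $A_R:=\{\max_i|x_i|>R\}$, so that $\nu(A_R)\sim cR^{-\alpha}$. Fix $\varepsilon>0$, and let $\delta>0$ be much smaller than $\varepsilon$. Let $T$ be the set of points outside $A_R$ with at most one coordinate exceeding $\delta R$ in absolute value. Since $Y\sim\nu$,
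$$\mathbb P(Y\notin A_R\cup T)=O(R^{-2\alpha}).$$
The set $T$ is covered by $C/\delta$ balls of radius $C\delta R$. These balls are at distance at least $\varepsilon R/2$ from $A_{(1+\varepsilon)R}$. A random line through a point of $A_{(1+\varepsilon)R}$ therefore meets $T$ with probability at most $C\delta^{d-2}\varepsilon^{1-d}$. It follows that
$$\limsup_{R\to\infty}\frac{\mathbb P(X\in A_R,\,Y\notin A_R)}{\nu(A_R)}\le1-(1+\varepsilon)^{-\alpha}+C\delta^{d-2}\varepsilon^{1-d}.$$
Let $\delta\to0$ and then $\varepsilon\to0$, and apply (5).

(b) Let $\Sigma$ be the reference covariance and $N(x):=|\Sigma^{-1/2}x|$. With $u$ uniform on $(0,1)$, the slice condition reads
$$\varrho(Y)e^{N(Y)^2/2}>u\,\varrho(X)e^{N(X)^2/2}.$$
It implies $N(Y)^2\ge N(X)^2-C\log(2+N(X))+2\log u$. For large $R$, a step from $\{N>R+1\}$ into $\{N\le R\}$ thus has probability at most $e^{-R/2}$.

If $\operatorname{gap}(P)>0$, then (5) gives
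$$\nu(N>R+1)\le(1-\operatorname{gap}(P)/4)\,\nu(N>R)$$
for all large $R$. This contradicts the polynomial tails of $\nu$. ∎
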